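\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ws}{w^\star}
\newcommand{\tz}{\tilde z}
\newcommand{\hmu}{\hat\mu}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\HSN}{HerSumNorm}

\title{Dense Pancakes Suffice for Error Resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Talwar showed that hinge loss minimization learns an accurate linear classifier from corrupted data under three conditions: the clean data has a margin $\gamma$, it satisfies the $(\tau,\rho,\beta)$-dense pancakes condition, and the corrupted examples have small sum norm. Later work controls the sum norm through moment or mixture assumptions. We show that the first two conditions alone suffice for efficient learning. For $\tau\le\gamma/2$, one convex program, a discounted form of the hinge loss, has error $O(\beta)$ when an adversary replaces an $\Omega(\rho^3)$ fraction of the examples by arbitrary ones. When $\beta$ is small enough, a second algorithm has error $\beta$ for every $\tau<\gamma$ and every noise rate below $\rho/2$, and both thresholds are optimal. The results hold in any Hilbert space, with a sample size independent of the dimension. Finally, under the bipartite planted clique conjecture, a polynomial loss in $\rho$ is unavoidable for proper learners that run in time polynomial in $1/\rho$.
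\end{abstract}

\section{Introduction}

Suppose that an adversary controls an $\eta$ fraction of a training set, and that we want a linear classifier that is accurate on clean data. In the worst case the error must be of order $\eta$~\cite{KL}. Talwar~\cite{Talwar} found conditions under which the support vector machine does far better. Two of them concern the clean data. It should be separable with a margin $\gamma$. It should also have \emph{dense pancakes}: in each one-dimensional projection, all but a $\beta$ fraction of the points have a $\rho$ fraction of the data within distance $\tau\le\gamma/2$. The third condition concerns the adversary: in a sample of size $n$, every sum of corrupted examples should have norm $O(\rho\gamma n)$. The hinge loss minimizer then has error at most $\beta$, which can be much smaller than $\eta$.

The third condition is costly. If the adversary may insert arbitrary points of the unit ball, it forces $\eta=O(\rho\gamma)$, which vanishes with the margin. Constant noise rates have since been obtained~\cite{Shen,ZS,AZ,Li}. Each of these works assumes that the data is a mixture of components with bounded moments, and uses this assumption to filter the sample until the influence of the corrupted points is small. This leaves open what the pancake condition gives by itself. \emph{Do a margin and dense pancakes suffice for efficient learning at a noise rate independent of the margin and of the dimension? If so, what is the best rate?}

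We answer the first question positively, and we answer the second exactly when $\beta$ is small.

\begin{thm}[Informal]\label{thm:informal}
Suppose that a distribution on the unit ball of a Hilbert space has margin $\gamma$ and satisfies the $(\tau,\rho,\beta)$-dense pancakes condition. Draw $n=\poly(1/\rho,1/\eps)/\gamma^2$ examples, and let an adversary inspect them and replace an $\eta$ fraction.
\begin{enumerate}
\item[(a)] If $\tau\le\gamma/2$ and $\eta\le c\rho\min\{1,(\rho\gamma/\tau)^2\}$, a convex program finds a linear classifier of error at most $7\beta$ in time $\poly(n)$. The error is at most $\beta$ if $\beta\le\rho/8$.
\item[(b)] If $\tau\le(1-\eps)\gamma$, $\eta\le(1-\eps)\rho/2$ and $\beta\le\beta_0(\rho,\eps)$, a linear classifier of error at most $\beta$ can be found in time $C(\rho,\eps)\cdot\poly(n)$.
\end{enumerate}
\end{thm}

There is no assumption on sum norms, moments or mixture structure. The main application in~\cite{Talwar} has constant $\rho$ and $\beta=1/\poly(d)$. In that regime part (b) runs in polynomial time, and its noise threshold cannot be improved by any learner.

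\subsection{Results and Techniques}

Some change to the algorithm is necessary. On the real line, let every clean example be the point $\gamma$ and every corrupted example be the point $-1$, all labeled positive. The pancake condition holds with $(\tau,\rho,\beta)=(0,1,0)$. The hinge objective on $[-1,1]$ is $(1-\eta)\gamma(1-w)+\eta(\gamma+w)_+$. For $\eta>\gamma$ it is minimized at $w=-\gamma$, which misclassifies all the clean data.

Part (a), stated formally as Theorem~\ref{thm:main}, uses a \textbf{discounted hinge loss}. The learner chooses a Mahalanobis metric along with the classifier, and the loss of an example is reduced according to how isolated it is in that metric. The resulting program is jointly convex. An example that badly violates the true classifier is isolated in the direction of that classifier, so its discounted loss is bounded wherever it lies. A Gaussian rounding argument shows that, under dense pancakes, no metric of bounded trace isolates many clean examples. Hence a bad classifier gains little from the discount.

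Part (b), stated formally as Theorem~\ref{thm:sharp}, rests on \textbf{dimension reduction}. We run a spectral filter until the data has small second moment outside a subspace of dimension $\poly(1/\rho,1/\eps)$, and then search that subspace. Such filters are normally justified by a covariance bound on the clean data, which we do not have. We show instead that if the filter removed much clean mass, then a random combination of the directions it used would have a long sparse tail. The pancake condition forbids this.

We also prove \textbf{lower bounds}. The thresholds $\rho/2$ and $\gamma$ in part (b) are optimal, the second among learners that output a linear classifier (Proposition~\ref{prop:lower}). Exhaustive search attains both for every $\beta$. One might therefore hope for the noise rate of (b) in the running time of (a). Theorem~\ref{thm:hard} rules this out under the bipartite planted clique conjecture: at $\tau=\gamma/2$, no proper learner running in time $\poly(d,1/\gamma,1/\rho)$ tolerates $\eta=\rho^{1.01}$. Under that conjecture the best exponent of $\rho$ for such learners lies between $1.01$ and $3$. We do not determine it, and we have not optimized constants.

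Our sample bounds are dimension-free. As a by-product, Section~\ref{sec:apps} extends the guarantee for the ordinary hinge loss to kernels and to the $\ell_1$--$\ell_\infty$ geometry, two questions raised in~\cite{Talwar}.

Section~\ref{sec:prelims} gives the definitions. Sections~\ref{sec:discount} to~\ref{sec:empirical} prove part (a), Section~\ref{sec:sharp} proves part (b), and Section~\ref{sec:lower} proves the lower bounds.

\subsection{Related Work}

With only a margin, Long and Servedio~\cite{LS} reach error $\beta$ under malicious noise of rate $\Omega(\beta\gamma\sqrt{\log(1/\gamma)})$. With a margin and dense pancakes, the best earlier rate we know is the $\Omega(\rho\gamma)$ of~\cite{Talwar}.

Shen~\cite{Shen} tolerates malicious noise of rate $2^{-32}$ for uniform mixtures of at most $64$ logconcave distributions whose means have norm at most $2\gamma$. The deterministic form of that result gives a rate of order $(\rho\gamma/\bar\sigma)^2$ when all directional second moments are at most $\bar\sigma^2$. Dense pancakes do not give any useful bound on $\bar\sigma$. Zeng and Shen~\cite{ZS} treat sparse halfspaces. Adhikari and Zeng~\cite{AZ} tolerate nasty noise of rate $2^{-12}k^{-2}$ for mixtures of bounded covariance components of weight about $1/k$, and also handle more than two classes. Li~\cite{Li} filters logconcave mixtures with degree-$2t$ sum-of-squares certificates in time $n^{O(t)}$, with a rate capped at $\rho/4$. The sample bounds in these works depend on the dimension and are not directly comparable to ours.

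Several of our tools are borrowed. Xu, Crammer and Schuurmans~\cite{XCS} proposed a different semidefinite relaxation for training a support vector machine with outliers. For a fixed metric, our isolation score is the squared distance to a measure of~\cite{CCM}. Depersin and Lecu\'e~\cite{DL} used Gaussian rounding to pass from directions to matrices in robust mean estimation. The filter in Section~\ref{sec:sharp} is the subspace isotropic filter of Diakonikolas, Kane, Kongsgaard, Li and Tian~\cite{SIFT}, who also follow it by a low-dimensional step (see also~\cite{DKPP}). What is new there is the analysis without moment assumptions. Our low-dimensional search is random sample consensus~\cite{FB} with the classical leave-one-out bound. The hardness proof is inspired by reductions from planted clique to sparse estimation~\cite{BR,BB}.

\section{Preliminaries}\label{sec:prelims}

Examples are pairs $(x,y)$, with $x$ in the unit ball of a real separable Hilbert space and $y\in\{-1,+1\}$. A linear classifier depends on an example only through $z=yx$, so we work with the distribution $\mu$ of $z$. We set $\err(w)=\mu(\ip wz\le0)$. For a positive semidefinite operator $M$, always of finite rank, let $\|z\|_M^2=\ip z{Mz}$. The letters $c,C$ denote positive absolute constants.

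\begin{defn}[\cite{Talwar}]
The distribution $\mu$ has \emph{margin} $\gamma$ if some unit vector $\ws$ satisfies $\ip\ws z\ge\gamma$ almost surely. The \emph{pancake} at $z$ along $v$ is $\{z':|\ip v{z'-z}|\le\tau\}$. We say that $\mu$ satisfies the \emph{$(\tau,\rho,\beta)$-dense pancakes condition} if, for every unit vector $v$, the points whose pancake has mass less than $\rho$ have total mass at most $\beta$.
\end{defn}

Shrinking $v$ enlarges the pancakes, so the condition extends to all $\|v\|\le1$. If $\ip vz\le t$, the pancake at $z$ lies in $\{z':\ip v{z'}\le t+\tau\}$. Thus for $\|v\|\le1$,
\begin{equation}\label{eq:edge}
\mu(\ip vz\le t+\tau)<\rho\quad\Longrightarrow\quad\mu(\ip vz\le t)\le\beta.
\end{equation}

\medskip\noindent\textbf{Error model:} We use the nasty noise model~\cite{BEK}. A clean sample $z_1,\dots,z_n$ is drawn independently from $\mu$, and $\hmu$ denotes its empirical distribution. An adversary sees it and produces $\tz_1,\dots,\tz_n$, with $\tz_i=z_i$ on a set $I$ of at least $(1-\eta)n$ indices. Points outside the unit ball can be replaced by $0$, so we assume there are none. The learner receives the $\tz_i$ and the parameters. This model includes adversarial label noise and the insertion of arbitrary outliers.

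\medskip\noindent\textbf{Computation:} Our algorithms work in the span of the $\tz_i$ and need only their Gram matrix, so they apply to kernels. We treat eigendecompositions and convex quadratic programs as exactly solvable in polynomial time.

\medskip\noindent\textbf{Representative samples:} Call $f:\R\to\R$ \emph{polygonal} if it is continuous, piecewise linear with finitely many pieces, and constant near $+\infty$. Let $V(f)$ be the sum of the absolute changes in its slope. The clean sample is \emph{$\Delta$-representative} if, for every vector $v$ and polygonal $f$,
\[
|\E_\mu f(\ip vz)-\E_{\hmu}f(\ip vz)|\le V(f)\|v\|\Delta.
\]
The following standard bound is proved in Appendix~\ref{app:uc}.

\begin{lem}\label{lem:uc}
With probability at least $1-\delta$, the clean sample is $\Delta$-representative for $\Delta=C\sqrt{\log(2/\delta)/n}$.
\end{lem}

Taking $f$ to fall linearly from $1$ at $t$ to $0$ at $t+s$, a representative sample satisfies
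\begin{equation}\label{eq:tail}
\mu(\ip vz\le t)\le\hmu(\ip vz<t+s)+2\Delta/s\qquad(\|v\|\le1,\ s>0).
\end{equation}

\section{The Discounted Hinge Lemma}\label{sec:discount}

Fix an integer $m\le n$ and a scale $\Lambda>0$. The \emph{isolation} of example $i$ in the metric $M$ is its mean squared distance to its $m$ nearest neighbors:
\[
\phi_i(M)=\min_{J\subseteq[n],\,|J|=m}\ \frac1m\sum_{j\in J}\|\tz_i-\tz_j\|_M^2.
\]
The discounted hinge program is
\begin{equation}\label{eq:dh}\tag{DH}
\min_{w,M}\ \frac1n\sum_{i=1}^n\Big(\gamma-\ip w{\tz_i}-\frac{\phi_i(M)}\Lambda\Big)_+
\quad\text{subject to}\quad\|w\|\le1,\ \ M\succeq0,\ \ \tr M\le1.
\end{equation}
Fixing $M=0$ gives ordinary hinge loss minimization. Each $\phi_i$ is a minimum of linear functions, so the program is convex. If $P$ projects onto the span of the data, replacing $(w,M)$ by $(Pw,PMP)$ preserves feasibility and the objective. The objective is $O(1+1/\Lambda)$-Lipschitz, and subgradients are found by sorting. Projected subgradient descent therefore solves~\eqref{eq:dh} to additive accuracy $\xi$ in time $\poly(n,1/\Lambda,1/\xi)$.

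We analyze the program under a deterministic condition, which we later derive from dense pancakes.

\begin{defn}
A distribution $\nu$ satisfies the \emph{$(T,r,\alpha)$-dense balls condition} if, for every $M\succeq0$ with $\tr M\le1$, the points $z$ with $\nu(\{z':\|z'-z\|_M\le T\})<r$ have total mass at most $\alpha$.
\end{defn}

\begin{lem}[Discounted Hinge Lemma]\label{lem:dh}
Suppose that $\hmu$ has margin $\gamma$ and satisfies the $(T,r,\alpha)$-dense balls condition, and that $\eta\le r/4$. Let $(w,M)$ solve~\eqref{eq:dh} to additive accuracy $\xi$, with $m=\lceil rn/2\rceil$ and $\Lambda=8T^2/\gamma$. Then
\[
\hmu\big(\ip wz<3\gamma/4\big)\le\alpha+\eta+\frac{32\eta T^2}{\gamma^2}+\frac{8\xi}\gamma.
\]
\end{lem}
\begin{proof}
We first evaluate the objective at $\ws$ and the projection $M^\star$ onto its span. Examples in $I$ have zero loss. Let $i\notin I$ and $s=\gamma-\ip\ws{\tz_i}$. If $s\le0$ the loss is again zero. Otherwise $\|\tz_i-\tz_j\|_{M^\star}\ge s$ for every $j\in I$. Since $\eta n\le m/2$, at least half of any $m$ indices lie in $I$, and so $\phi_i(M^\star)\ge s^2/2$. The loss of $i$ is then at most
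\[
\max_{s>0}\Big(s-\frac{s^2}{2\Lambda}\Big)=\frac\Lambda2.
\]
It follows that the objective at $(w,M)$ is at most $4\eta T^2/\gamma+\xi$.

Now apply the dense balls condition to $M$. All but $(\alpha+\eta)n$ indices $i$ belong to $I$ and have at least $rn$ indices $j$ with $\|z_i-z_j\|_M\le T$. For such an $i$, at least $rn/2$ of these $j$, and hence at least $m$, belong to $I$. Thus $\phi_i(M)/\Lambda\le T^2/\Lambda=\gamma/8$. If also $\ip w{z_i}<3\gamma/4$, the loss of $i$ exceeds $\gamma/8$. By the bound on the objective, this happens for at most $(8/\gamma)(4\eta T^2/\gamma+\xi)n$ indices.
\end{proof}

\begin{remark}\label{rem:old}
No example has loss above $2$, so the term $32\eta T^2/\gamma^2$ may be replaced by $16\eta/\gamma$. Consequently Theorem~\ref{thm:main} below also holds at the rate $\eta\le c\rho\gamma$ of~\cite{Talwar}.
\end{remark}

\section{Proving the Dense Balls Condition}\label{sec:balls}

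Pancakes are the balls of rank-one metrics. The next lemma shows that they control the balls of every metric of bounded trace, at a cost that does not depend on the dimension.

\begin{lem}\label{lem:round}
Let $\tau>0$. If $\nu$ satisfies the $(\tau,\rho,\beta)$-dense pancakes condition, then it satisfies the $(8\tau/\rho,\rho/2,4\beta)$-dense balls condition.
\end{lem}
\begin{proof}
Fix $M$ and let $g\sim N(0,M)$. Since $\E\|g\|^2\le1$, we have $\|g\|\le2$ with probability at least $3/4$. Say that $z$ is \emph{dense for $g$} if $\nu(\{z':|\ip g{z'-z}|\le2\tau\})\ge\rho$. When $\|g\|\le2$, the pancake condition along $g/2$ shows that all but a $\beta$ mass of points are dense for $g$. By Fubini's theorem and Markov's inequality, all but a $4\beta$ mass of points $z$ satisfy
\[
\Pr_g[\|g\|\le2\text{ and $z$ is not dense for }g]\le1/4.
\]
Fix such a $z$. It is dense for $g$ with probability at least $1/2$.

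Let $T=8\tau/\rho$, let $p=\nu(\{z':\|z'-z\|_M\le T\})$, and define
\[
F(g)=\nu\big(\{z':\|z'-z\|_M>T,\ |\ip g{z'-z}|\le2\tau\}\big).
\]
Whenever $z$ is dense for $g$ we have $F(g)\ge\rho-p$, so $\E F\ge(\rho-p)/2$. On the other hand, $\ip g{z'-z}$ is Gaussian with standard deviation $\|z'-z\|_M$, so $\E F\le4\tau/(\sqrt{2\pi}\,T)\le\rho/4$. Together these give $p\ge\rho/2$.
\end{proof}

\section{Pancakes Condition: Dimension-Free Sampling}\label{sec:empirical}

In~\cite{Talwar}, the pancake condition is transferred to a sample by a net argument that needs $\Omega(d)$ examples. We avoid this by noting that, in each direction, the dense points are covered by at most $1/\rho$ short intervals.

\begin{lem}\label{lem:transfer}
Suppose that $\mu$ satisfies the $(\tau,\rho,\beta)$-dense pancakes condition with $\tau>0$, and that the clean sample is $\Delta$-representative. Then $\hmu$ satisfies the $\big(5\tau,\ \rho-\frac{4\Delta}\tau,\ \beta+\frac{4\Delta}{\rho\tau}\big)$-dense pancakes condition.
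\end{lem}
\begin{proof}
Fix a unit vector $v$ and let $G=\{t:\mu(|\ip vz-t|\le\tau)\ge\rho\}$. Choose a maximal set $t_1,\dots,t_k\in G$ with pairwise distances greater than $2\tau$. The intervals $[t_j-\tau,t_j+\tau]$ are disjoint, so $k\le1/\rho$. By maximality, the intervals $U_j=[t_j-2\tau,t_j+2\tau]$ cover $G$. Their union $U$ thus satisfies $\mu(\ip vz\in U)\ge1-\beta$.

The function $f(t)=(1-\operatorname{dist}(t,U)/\tau)_+$ has $V(f)\le4k/\tau$. Hence, outside $\hmu$-mass $\beta+4\Delta/(\rho\tau)$, the projection $\ip vz$ is within $\tau$ of some $U_j$. The pancake of width $5\tau$ at such a point contains every $z'$ with $\ip v{z'}\in U_j$. Finally, the trapezoid that is supported on $U_j$ and equals $1$ on $[t_j-\tau,t_j+\tau]$ has $V=4/\tau$. It shows that $\hmu(\ip v{z'}\in U_j)\ge\rho-4\Delta/\tau$.
\end{proof}

We can now prove the first main result.

\begin{thm}\label{thm:main}
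Let $\mu$ have margin $\gamma$ and satisfy the $(\tau,\rho,\beta)$-dense pancakes condition with $\tau\le\gamma/2$. Suppose that
\[
\eta\le c\rho\min\Big\{1,\Big(\frac{\rho\gamma}\tau\Big)^2\Big\}
\qquad\text{and}\qquad n\ge\frac{C\log(2/\delta)}{\rho^6\gamma^2}.
\]
Let $T=\max\{80\tau/\rho,40\gamma\}$, and let $(w,M)$ solve~\eqref{eq:dh} with $m=\lceil\rho n/8\rceil$ and $\Lambda=8T^2/\gamma$, to additive accuracy $\rho\gamma/80$. This takes time $\poly(n)$. With probability at least $1-\delta$ we have $\err(w)\le7\beta$, and $\err(w)\le\beta$ if $\beta\le\rho/8$.
\end{thm}
\begin{proof}
Replacing $\tau$ by $\max\{\tau,\rho\gamma/2\}$ preserves the hypotheses and makes $T=80\tau/\rho$. By Lemma~\ref{lem:uc}, we may assume that the clean sample is $\Delta$-representative with $\Delta\le\rho^2\tau/400$. By Lemma~\ref{lem:transfer}, $\hmu$ satisfies the $(5\tau,\rho/2,\beta+\rho/100)$-dense pancakes condition. By Lemma~\ref{lem:round}, it satisfies the $(T,\rho/4,4\beta+\rho/25)$-dense balls condition.

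For $c\le2^{-21}$ we have $\eta\le\rho/16$ and $32\eta T^2/\gamma^2\le\rho/10$. Lemma~\ref{lem:dh} and~\eqref{eq:tail} with $s=\gamma/4$ now give
\begin{equation}\label{eq:final}
\mu(\ip wz\le\gamma/2)\le4\beta+\frac\rho{25}+\frac\rho{16}+\frac\rho{10}+\frac\rho{10}+\frac\rho{100}<4\beta+\frac\rho3.
\end{equation}
If $\beta\le\rho/8$, this is less than $\rho$, and~\eqref{eq:edge} with $t=0$ gives $\err(w)\le\beta$. Otherwise it is less than $7\beta$, and it bounds $\err(w)$ directly.
\end{proof}

\section{Reaching the Optimal Noise Rate}\label{sec:sharp}

\begin{thm}\label{thm:sharp}
For $\eps\in(0,1)$ and $\rho\in(0,1]$ there is an integer $D=O(\eps^{-5}\rho^{-3})$ with the following property. Let $\mu$ have margin $\gamma$ and satisfy the $(\tau,\rho,\beta)$-dense pancakes condition, and suppose that
\[
\tau\le(1-\eps)\gamma,\qquad\eta\le(1-\eps)\frac\rho2,\qquad\beta\le e^{-D},\qquad n\ge\frac{C\log(2/\delta)}{\eps^5\rho^3\gamma^2}.
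\]
Then a randomized algorithm running in time $e^{O(D/\eps)}\poly(n)$ returns, with probability at least $1-\delta$, a vector $w$ with $\err(w)\le\beta$.
\end{thm}

For fixed $\eps$, the running time is polynomial in $n$ and $1/\beta$ even if $\rho$ is not constant. The rest of this section proves the theorem. With $\Phi$ the standard normal distribution function, set
\[
\kappa=\frac{\eps\rho}5,\quad\sigma=\frac{\eps\gamma\sqrt\kappa}4,\quad\gamma'=\Big(1-\frac\eps4\Big)\gamma,\quad
p_0=\Phi\Big(\frac{-128}{\eps\kappa^{3/2}}\Big),\quad D=\Big\lceil\ln\frac{16}{\kappa p_0}\Big\rceil.
\]
By Lemma~\ref{lem:uc}, except with probability $\delta/2$ the clean sample is $\Delta$-representative with $\Delta\le\kappa\sigma/16$. We assume this throughout. In particular, the last term of~\eqref{eq:tail} is at most $\kappa$ when $s=\eps\gamma/4$.

Call $w$ \emph{acceptable} if $\|w\|\le1$ and at most $(\eta+3\kappa)n$ indices have $\ip w{\tz_i}<\gamma'$. The learner can check this.

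\begin{lem}\label{lem:accept}
Every acceptable $w$ has $\err(w)\le\beta$.
\end{lem}
\begin{proof}
We have $\hmu(\ip wz<\gamma')\le2\eta+3\kappa$. By~\eqref{eq:tail}, $\mu(\ip wz\le\tau)\le2\eta+4\kappa<\rho$. Now apply~\eqref{eq:edge}.
\end{proof}

This lemma does not need $\beta$ to be small, and $\ws$ is acceptable. So exhaustive search succeeds for every $\beta$. To search efficiently, we first reduce the dimension.

\medskip\noindent\textbf{The filter:} Start with weights $q_i=1$. In round $t=1,2,\dots$, form $\Sigma_t=\frac1n\sum_iq_i\tz_i\tz_i^\top$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ (padded with zeros) and orthonormal eigenvectors $e_j$. If $\lambda_D\le\sigma^2$, stop and return $W=\operatorname{span}\{e_j:\lambda_j>\sigma^2\}$. Otherwise set
\[
M_t=\frac1D\sum_{j\le D}\frac{e_je_j^\top}{\lambda_j},\qquad
\alpha_t=\Big(\max_{i:\,q_i>0}\|\tz_i\|_{M_t}^2\Big)^{-1},\qquad
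q_i\leftarrow q_i\big(1-\alpha_t\|\tz_i\|_{M_t}^2\big).
\]
Each update zeroes a positive weight, so there are at most $n$ updates. Since $\tr(M_t\Sigma_t)=1$, round $t$ lowers the average weight by exactly $\alpha_t$. Hence $\sum_t\alpha_t\le1$.

Call the weights \emph{safe} if $\sum_{i\in I}(1-q_i)\le\kappa n$. If they are safe at the start of round $t$, then
\begin{equation}\label{eq:cheb}
\ip v{\Sigma_tv}\le\sigma^2\quad\Longrightarrow\quad\big|\{i\in I:|\ip v{z_i}|>\eps\gamma/4\}\big|\le2\kappa n.
\end{equation}
Indeed, by Markov's inequality these indices carry weight at most $16\sigma^2n/(\eps\gamma)^2=\kappa n$, and they have lost weight at most $\kappa n$.

\begin{lem}\label{lem:safe}
The weights are safe throughout the filter.
\end{lem}
\begin{proof}
They are safe initially. Suppose that they are safe at the start of a round $t$ that makes an update. We treat all the rounds so far at once, through $M=\sum_{s\le t}\alpha_sM_s$. Round $s$ lowers $q_i$ by at most $\alpha_s\|\tz_i\|_{M_s}^2$. So after round $t$,
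\[
1-q_i\le\min\{1,\|\tz_i\|_M^2\}\le\min\{1,\|\tz_i\|_M\},
\]
and it suffices to prove $\E_{\hmu}\min\{1,\|z\|_M\}\le\kappa$. Let $g\sim N(0,M)$ and $A=\Sigma_t+\sigma^2\mathrm{Id}$.

\emph{Step 1: $\ip g{Ag}\le16$ except with probability $e^{-D}$.} Weights only decrease, so $A\preceq\Sigma_s+\sigma^2\mathrm{Id}$ for $s\le t$. The top $D$ eigenvalues of $\Sigma_s$ exceed $\sigma^2$. Hence $M_s^{1/2}AM_s^{1/2}$ has rank at most $D$ and norm at most $2/D$. The same is true of $A^{1/2}M_sA^{1/2}$, which has the same nonzero eigenvalues. As $\sum_s\alpha_s\le1$, the eigenvalues $a_j$ of $A^{1/2}MA^{1/2}$ satisfy $a_j\le2/D$ and $\sum_ja_j\le2$. Using $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$,
\[
\E\exp\Big(\frac D8\ip g{Ag}\Big)=\prod_j\Big(1-\frac{Da_j}4\Big)^{-1/2}\le e^{D/2}.
\]
Markov's inequality gives the claim.

\emph{Step 2: such a $g$ has a small tail under $\mu$.} Suppose that $\ip g{Ag}\le16$, and let $v=\sigma g/4$. Then $\|v\|\le1$ and $\ip v{\Sigma_tv}\le\sigma^2$. By~\eqref{eq:cheb}, $\hmu(\ip vz<-\eps\gamma/4)\le\eta+2\kappa$. By~\eqref{eq:tail}, $\mu(\ip vz\le-\eps\gamma/2)\le\eta+3\kappa<\rho$. Since $\tau+\eps\gamma/2\le\gamma$, implication~\eqref{eq:edge} gives $\mu(\ip vz\le-\gamma)\le\beta$. Together with Step 1,
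\[
\Pr_{g,\ z\sim\mu}\big[\ip gz\le-4\gamma/\sigma\big]\le\beta+e^{-D}\le\kappa p_0/8.
\]

\emph{Step 3: most of $\mu$ is short in the metric $M$.} For a fixed $z$ with $\|z\|_M>\kappa/8$, the event above has probability at least $\Phi(-32\gamma/(\sigma\kappa))=p_0$. Therefore $\mu(\|z\|_M>\kappa/8)\le\kappa/8$, and $\E_\mu\min\{1,\|z\|_M\}\le\kappa/4$.

\emph{Step 4: return to the sample.} Let $f(x)=\min\{1,|x|\}$, so that $V(f)=4$. The mean of $f$ under a standard Gaussian lies in $[1/2,1]$. Since $f(sx)\ge\min\{1,s\}f(x)$ and $f(sx)\le s|x|$ for $s\ge0$,
\[
\tfrac12\min\{1,\|z\|_M\}\le\E_gf(\ip gz)\le\min\{1,\|z\|_M\}.
\]
Also $\E\|g\|\le\sqrt{\tr M}\le1/\sigma$, because $\tr M_s\le1/\sigma^2$ for each $s$. Applying representativeness for each $g$ and averaging,
\[
\E_{\hmu}\min\{1,\|z\|_M\}\le2\,\E_g\E_{\hmu}f(\ip gz)\le2\Big(\frac\kappa4+\frac{4\Delta}\sigma\Big)\le\kappa.\qedhere
\]
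\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Run the filter. Its output $W$ has dimension less than $D$. Let $u$ be the projection of $\ws$ onto $W$. The vector $v=\ws-u$ is orthogonal to $W$ and has norm at most $1$, so $\ip v{\Sigma_tv}\le\sigma^2$ in the last round. By Lemma~\ref{lem:safe} and~\eqref{eq:cheb}, the set $G=\{i\in I:\ip u{z_i}\ge\gamma'\}$ has size at least $(1-\eta-2\kappa)n\ge(1-\rho/2)n$.

A \emph{trial} draws $b=\lceil2D/\kappa\rceil$ independent uniform indices. It then computes the shortest $w\in W$ with $\ip w{\tz_i}\ge\gamma'$ on those indices, if there is one. With probability at least $(1-\rho/2)^b\ge e^{-\rho b}$, all the indices lie in $G$. Condition on this event. Then $w$ exists and $\|w\|\le\|u\|\le1$.

Consider $b+1$ independent uniform indices from $G$. By the optimality conditions and Carath\'eodory's theorem, the shortest solution for them is a nonnegative combination of the projections onto $W$ of at most $D$ examples whose constraints are tight. Dropping any other index leaves the solution unchanged. By symmetry, the solution for the first $b$ indices violates the last constraint with probability at most $D/(b+1)\le\kappa/2$. So with probability at least $1/2$, the vector $w$ violates at most a $\kappa$ fraction of the constraints in $G$, and it is then acceptable.

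Each trial therefore yields an acceptable vector with probability at least $e^{-\rho b}/2$, where $\rho b=O(D/\eps)$. After $\lceil2e^{\rho b}\ln(2/\delta)\rceil$ trials we have found one, except with probability $\delta/2$. Lemma~\ref{lem:accept} completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

A learner is \emph{proper} if it outputs a linear classifier. We first show that the thresholds in Theorem~\ref{thm:sharp} cannot be raised, even with $\beta=0$ and unlimited computation. Both arguments make different targets look alike, in the manner of~\cite{KL,BEK}.

\begin{prop}\label{prop:lower}
The following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] Let $\rho\le1/2$ and $\eta>\rho/2$. Every learner has error at least $\rho$, with probability at least $1/2-o(1)$, on some distribution with margin $1/\sqrt2$ and $(0,\rho,0)$-dense pancakes.
\item[(ii)] For every $\eps>0$ there are $k$, $\gamma$ and $\tau\le(1+\eps)\gamma$ with the following property. For every $\eta>0$, every proper learner has error at least $\eta/2$, with probability at least $1/k-o(1)$, on some distribution with margin $\gamma$ and $(\tau,\frac1{2k},0)$-dense pancakes.
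\end{enumerate}
\end{prop}
\begin{proof}
(i) Let $e_1,e_2$ be orthonormal. For $y\in\{-1,+1\}$, put mass $1-\rho$ on the example $(e_1,+1)$ and mass $\rho$ on $(e_2,y)$. The adversary relabels each copy of $e_2$ by a fair coin, which is within its budget with probability $1-o(1)$. The relabeled sample is independent of $y$, and every classifier mislabels $e_2$ for one value of $y$.

(ii) Let $p_1,\dots,p_k$ be the vertices of a centered regular simplex, each of norm $1/2$ and orthogonal to a unit vector $e_0$. Let $\mu_j$ put mass $\eta/2$ on $p_j$ and spread the rest evenly over the $k$ points $p_i+\tau e_0$. It has the stated pancakes. With $\theta=\tau(1-1/k)$, the vector $e_0+4\theta p_j$ has inner product at least $\theta$ with every point of the support. The margin is thus $\gamma=\theta/\sqrt{1+4\theta^2}$, and $\tau\le(1+\eps)\gamma$ for large $k$ and small $\tau$. The adversary replaces each copy of $p_j$ by a random $p_i+\tau e_0$. This is within budget with probability $1-o(1)$, and the result is independent of $j$. Since $\sum_jp_j=0$, every $w$ has $\ip w{p_j}\le0$ for some $j$.
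\end{proof}

The polynomial loss in Theorem~\ref{thm:main} has a computational cause. We use the bipartite planted clique conjecture of Brennan and Bresler~\cite[Conjecture 2.3]{BB} in the following form.

\begin{conj}\label{conj:bpc}
Let $N$ and $d$ be polynomially related, $a=o(\sqrt N)$ and $k=o(\sqrt d)$. Consider a uniform matrix in $\{\pm1\}^{N\times d}$, and the same matrix with a uniformly random $a\times k$ submatrix set to $1$. No randomized polynomial-time test distinguishes the two with error probabilities summing to at most $1/2$ for all large $N$.
\end{conj}

\begin{thm}\label{thm:hard}
Assume Conjecture~\ref{conj:bpc}. No proper learner running in time polynomial in the dimension, $1/\gamma$ and $1/\rho$ has the following guarantee: for every $\mu$ with margin $\gamma$ and $(\gamma/2,\rho,\rho^{1.01})$-dense pancakes, it has error at most $\rho/2$ with probability $2/3$ under nasty noise of rate $\rho^{1.01}$.
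\end{thm}
\begin{proof}
For a large integer $h$, set
\[
N=h^{10},\quad d=h^{20},\quad a=h^4,\quad k=h^8,\quad b=h^5,\quad\theta=\frac{a\sqrt k}N=h^{-2},\quad\zeta=\frac{\sqrt k}d.
\]
Let $r_1,\dots,r_N$ be the rows of the input, and let $\bar r$ be their mean. Call a row \emph{ordinary} if it is not planted. The $N'\ge N-a$ ordinary rows form a matrix $R$ of independent uniform signs, and $k\log d=o(N')$. By the restricted isometry property~\cite{BDDW}, with probability $1-o(1)$ we have $\|Rv\|^2\le2N'\|v\|^2$ for all $k$-sparse $v$. We assume this event. Splitting a general $v$ into blocks of $k$ coordinates in order of decreasing magnitude gives $\|Rv\|\le\sqrt{2N'}(\|v\|+\|v\|_1/\sqrt k)$. Thus
\begin{equation}\label{eq:rip}
\|v\|\le3\ \text{ and }\ \|v\|_1\le7\sqrt k\quad\Longrightarrow\quad\|Rv\|^2/N'\le200.
\end{equation}

\emph{The construction.} We work in $\R\times\R^d$ and write $w=(w_0,v)$. A \emph{cloud point} is
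\[
z=\Big(-\frac\theta2,\ \ \bar r-\frac1b\sum_{l=1}^br_{j_l}\Big),
\]
where the $j_l$ are independent and uniform in $[N]$. Its norm is at most $3\sqrt d$. It is \emph{ordinary} if all $b$ rows are, which has probability at least $1-ab/N=1-1/h$. For $v$ as in~\eqref{eq:rip}, the variance of $\ip wz$ over ordinary cloud points is at most $200/b=200\theta^2/h$.

Next consider the $2d+1$ linear forms
\begin{equation}\label{eq:forms}
v_i+\zeta w_0,\qquad2w_0/\sqrt k-v_i\qquad(i\in[d]),\qquad\qquad2\sqrt k\,w_0-\textstyle\sum_iv_i.
\end{equation}
The \emph{anchors} are the vectors representing these forms, multiplied by $L=4\sqrt d/\zeta$. They have norm at most $2L\sqrt d$. Join them in any order by a polygonal path. Its length is at least $1$ and at most $8Ld^{3/2}=32h^{56}$. Set
\[
\gamma=\theta/6,\qquad\tau=\gamma/2,\qquad\rho=\tau/(64h^{56})=h^{-58}/768.
\]
Let $\nu$ draw a uniform point of the path with probability $1/2$, a uniform anchor with probability $1/2-2\rho$, and a cloud point with probability $2\rho$. We can sample $\nu$ in polynomial time. Dividing all points, $\gamma$ and $\tau$ by $2L\sqrt d$ places the data in the unit ball with $1/\gamma=\poly(h)$. We suppress this scaling.

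\emph{The uniform case.} We claim that every $w$ has error at least $\rho$ on $\nu$. Each anchor has mass above $\rho$, so we may assume that all the forms~\eqref{eq:forms} are positive. Adding the first two shows that $w_0>0$, and we scale so that $w_0=1$. Then $-\zeta<v_i<2/\sqrt k$ and $\sum_iv_i<2\sqrt k$. Hence $\|v\|_1\le4\sqrt k$ and $\|v\|^2\le\|v\|_\infty\|v\|_1\le8$. All cloud points are ordinary, and on them $\ip wz$ has mean $-\theta/2$. By Chebyshev's inequality, $w$ misclassifies a $1-O(1/h)$ fraction of the cloud. This proves the claim.

\emph{The planted case: margin and noise.} Let $S$ be the set of planted columns, $v^\circ=\mathbf 1_S/\sqrt k$ and $w^\circ=(1,v^\circ)$. Every form~\eqref{eq:forms} is at least $\zeta$ at $w^\circ$, so $\ip{w^\circ}z\ge L\zeta\ge\theta/4$ on the path. Let $X$ be the mean of $\ip{v^\circ}{r_j}$ over ordinary rows. By~\eqref{eq:rip}, $|X|\le15$. Since $\ip{v^\circ}{\bar r}=\theta+(1-a/N)X$, the mean of $\ip{w^\circ}z$ over ordinary cloud points is $\theta/2-aX/N=(1/2+o(1))\theta$.

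Call a cloud draw \emph{bad} if it is not ordinary or if $\ip{w^\circ}z<\theta/4$. By Chebyshev's inequality, a draw from $\nu$ is bad with probability $O(\rho/h)=o(\rho^{1.01})$. Let $\mu$ be $\nu$ conditioned on the draw not being bad. Its margin is at least $\theta/(4\sqrt2)\ge\gamma$. A sample from $\nu$ can be generated from a sample from $\mu$ by substituting the bad draws. By Markov's inequality, at most a $\rho^{1.01}$ fraction is substituted, with probability $1-o(1)$.

\emph{The planted case: pancakes.} Fix a unit vector $w$. Every point of the path, including each anchor, lies on an arc of length $\tau$. This arc has $\mu$-mass at least $\rho$, so the pancake at the point is dense. For the cloud there are two cases.

If one form in~\eqref{eq:forms} exceeds $\zeta$ and another is below $-\zeta$, the projection of the path covers $[-4\sqrt d,4\sqrt d]$. Every cloud point then has the same pancake as some point of the path.

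Otherwise, after replacing $w$ by $-w$ if needed, all the forms are at least $-\zeta$. Then $v_i\ge-2\zeta$ and $\sum_iv_i\le3\sqrt k$, so $\|v\|_1\le7\sqrt k$. By the variance bound, all but an $O(1/h)$ fraction of cloud draws are not bad and project into one interval of length $\tau$. These draws have $\mu$-mass at least $2\rho(1-O(1/h))\ge\rho$, so their pancakes are dense. The remaining mass is $O(\rho/h)\le\rho^{1.01}$.

\emph{The test.} Run the learner, up to its time bound, on a sample from $\nu$. In the planted case, with probability at least $2/3-o(1)$ its output has error at most $\rho/2+O(\rho/h)\le2\rho/3$ on $\nu$. In the uniform case every output has error at least $\rho$. Polynomially many fresh draws from $\nu$ separate these possibilities with probability $1-o(1)$. This contradicts Conjecture~\ref{conj:bpc}.
\end{proof}

\section{Applications}\label{sec:apps}

We specialize to the data models and the algorithm studied in earlier work.

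\medskip\noindent\textbf{Mixtures.} For mixtures, the dense balls condition can be checked one component at a time, and the convex program then loses only a constant factor in the noise rate.

\begin{thm}\label{thm:mix}
Let $\mu$ have margin $\gamma$. Suppose that it is a mixture, with all weights at least $p$, of distributions that each satisfy the $(\gamma/2,1/2,\beta)$-dense pancakes condition. If $\eta\le cp$ and $n\ge\poly(1/p)\log(2/\delta)/\gamma^2$, then~\eqref{eq:dh} with suitable parameters gives error at most $7\beta$ with probability at least $1-\delta$.
\end{thm}
\begin{proof}
With the stated probability, each component contributes at least $pn/2$ clean points, and these subsamples and the whole sample are all $(p\gamma/3200)$-representative for their distributions. By Lemma~\ref{lem:transfer}, each subsample has $(5\gamma/2,1/4,\beta+p/200)$-dense pancakes. By Lemma~\ref{lem:round}, it has $(80\gamma,1/8,4\beta+p/50)$-dense balls. So $\hmu$ has $(80\gamma,p/16,4\beta+p/50)$-dense balls. Also $\mu$ has $(\gamma/2,\rho,\beta)$-dense pancakes with $\rho=p/2$. Lemma~\ref{lem:dh} with $\xi=\rho\gamma/80$ again gives~\eqref{eq:final}, and we conclude as in Theorem~\ref{thm:main}.
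\end{proof}

Let $\beta\le1/2$. A component with covariance at most $s^2\mathrm{Id}$ meets the hypothesis if $\gamma\ge4s/\sqrt\beta$, by Chebyshev's inequality. If it is also logconcave, $\gamma\ge Cs\log(1/\beta)$ suffices. The means are unrestricted. For $k$ equal weights the tolerated rate is $\Omega(1/k)$, compared with $\Omega(1/k^2)$ in~\cite{AZ}.

\medskip\noindent\textbf{The ordinary hinge loss with kernels and other norms.} When the sum norm is small, the algorithm needs no change and the sample size is still dimension-free. Following~\cite{Talwar}, let $\HSN(O)=\max_{O'\subseteq O}\|\sum_{z\in O'}z\|$.

\begin{prop}
Let $\mu$ have margin $\gamma$ and $(\tau,\rho,\beta)$-dense pancakes with $\tau<\gamma$. Let $Z$ be a clean sample of size $n\ge C\log(2/\delta)/(\rho(\gamma-\tau))^2$. Let $O$ be any set of further examples with $\HSN(O)\le\rho(\gamma-\tau)n/4$. With probability at least $1-\delta$, every minimizer $w$ of $\sum_{z\in Z\cup O}(\gamma-\ip wz)_+$ over the unit ball has $\err(w)\le\beta$.
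\end{prop}
\begin{proof}
We compare the objective at $w$ and at $\ws$, in the spirit of~\cite{BLSS}. This gives
\[
\sum_{z\in Z}(\gamma-\ip wz)_+\le\sum_{z\in O}\big(\ip{w-\ws}z\big)_+\le2\HSN(O).
\]
By Lemma~\ref{lem:uc}, $\E_\mu(\gamma-\ip wz)_+<\rho(\gamma-\tau)$. Hence $\mu(\ip wz\le\tau)<\rho$, and~\eqref{eq:edge} applies.
\end{proof}

Only Lemma~\ref{lem:uc} uses the Euclidean structure in this proof. Suppose instead that examples and sum norms are measured in $\ell_\infty^d$, and classifiers and pancake directions in $\ell_1^d$. The proposition then holds with $\log(2d/\delta)$ in place of $\log(2/\delta)$, by the last paragraph of Appendix~\ref{app:uc}.

\begin{thebibliography}{99}
\bibitem{AZ} R.~Adhikari and S.~Zeng. Efficient and noise-tolerant PAC learning of multiclass linear classifiers. arXiv:2605.18662, 2026.
\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constructive Approximation}, 2008.
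\bibitem{BM} P.~Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR}, 2002.
\bibitem{BLSS} S.~Ben-David, D.~Loker, N.~Srebro and K.~Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. \emph{ICML}, 2012.
\bibitem{BR} Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem{BB} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099, 2020.
\bibitem{BEK} N.~Bshouty, N.~Eiron and E.~Kushilevitz. PAC learning with nasty noise. \emph{Theoretical Computer Science}, 2002.
\bibitem{CCM} F.~Chazal, D.~Cohen-Steiner and Q.~M\'erigot. Geometric inference for probability measures. \emph{Foundations of Computational Mathematics}, 2011.
\bibitem{DL} J.~Depersin and G.~Lecu\'e. Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Annals of Statistics}, 2022.
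\bibitem{SIFT} I.~Diakonikolas, D.~Kane, D.~Kongsgaard, J.~Li and K.~Tian. List-decodable mean estimation in nearly-PCA time. arXiv:2011.09973, 2020.
\bibitem{DKPP} I.~Diakonikolas, D.~Kane, A.~Pensia and T.~Pittas. Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. arXiv:2312.01547, 2023.
\bibitem{FB} M.~Fischler and R.~Bolles. Random sample consensus. \emph{Communications of the ACM}, 1981.
\bibitem{KL} M.~Kearns and M.~Li. Learning in the presence of malicious errors. \emph{SIAM Journal on Computing}, 1993.
\bibitem{Li} X.~Li. Sum-of-squares degree barriers for the reweighted-hinge method in robust halfspace learning: a Christoffel-function characterization. arXiv:2606.17215, 2026.
\bibitem{LS} P.~Long and R.~Servedio. Learning large-margin halfspaces with more malicious noise. \emph{NeurIPS}, 2011.
\bibitem{Shen} J.~Shen. Efficient PAC learning of halfspaces with constant malicious noise rate. \emph{ALT}, 2025. arXiv:2410.01186.
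\bibitem{Talwar} K.~Talwar. On the error resistance of hinge loss minimization. \emph{NeurIPS}, 2020. arXiv:2012.00989.
\bibitem{XCS} L.~Xu, K.~Crammer and D.~Schuurmans. Robust support vector machine training via convex outlier ablation. \emph{AAAI}, 2006.
\bibitem{ZS} S.~Zeng and J.~Shen. Attribute-efficient PAC learning of sparse halfspaces with constant malicious noise rate. arXiv:2505.21430, 2025.
\end{thebibliography}

\appendix
\section{Representative Samples}\label{app:uc}

\begin{proof}[Proof of Lemma~\ref{lem:uc}]
A polygonal function can be written as $f(x)=c_0+\sum_{j\ge1}c_j(t_j-x)_+$ with $\sum_{j\ge1}|c_j|=V(f)$. By linearity and homogeneity, it suffices to bound
\[
Y=\sup_{\|v\|\le1,\ t\in\R}\big|\E_\mu(t-\ip vz)_+-\E_{\hmu}(t-\ip vz)_+\big|.
\]
The difference vanishes for $t\le-1$ and is constant in $t$ for $t\ge1$. So we may restrict to $|t|\le1$, where the functions take values in $[0,2]$. Let $s_i$ be independent uniform signs. Symmetrization and contraction (see~\cite{BM}) give
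\[
\E Y\le\frac4n\Big(\E\Big|\sum_is_i\Big|+\E\Big\|\sum_is_iz_i\Big\|\Big)\le\frac8{\sqrt n}.
\]
By McDiarmid's inequality, $Y\le\E Y+\sqrt{2\ln(1/\delta)/n}$ with probability at least $1-\delta$.
\end{proof}

For $\|z_i\|_\infty\le1$ and $\|v\|_1\le1$, the same proof applies with the bound $\E\|\sum_is_iz_i\|_\infty\le\sqrt{2n\ln(2d)}$.

\end{document}
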